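# Equational $k$-Safety and Finite-Choice Witness Games Are Decidable for Programs with Torsion-Free Counting Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-based methods can verify $\forall^*\exists^*$ hyperproperties of software, but they rely on user-supplied predicates or on an invariant search that need not terminate. We give a decision procedure for reactive programs with polynomial assignments, nondeterministic control, disequality guards, and *counting loops*. A counting loop repeats an affine (more generally, linearizable) body a natural number of times, and this number is computed from the data. Results of loops can become counts of later loops, so the programs compute towers of exponentials of unbounded height. Specifications are temporal safety formulas that constrain computed data by positively occurring polynomial equations. We assume that the programs do not deadlock and that the eigenvalues of the loop bodies are nonzero and generate a torsion-free group. Then $k$-safety is decidable. So is the witness game for $\forall^*\exists^*$ formulas, if the existential programs use only equality guards and make boundedly many choices per round, each from a finite menu. The proof rests on an unconditional Hilbert basis theorem for equations with nested exponentials at rational exponents. The eigenvalue condition is exact: safety is undecidable for every finite set of loop matrices that violates it.

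## 1 Introduction

A hyperproperty constrains several executions at once [5]. Program equivalence and non-interference are $k$-safety properties, which quantify over executions universally. Refinement and generalized non-interference also need existential quantifiers. Beutner and Finkbeiner [4] introduced an automated method for such temporal $\forall^*\exists^*$ properties of infinite-state programs. In a game on a predicate abstraction, a verifier aligns the program copies (a *reduction*) and builds the existential traces (a *witness strategy*). The user provides the predicates. Later work leaves the search for invariants to Horn clause solvers [15]. Neither method is guaranteed to give an answer, and for arbitrary programs no method can be. We ask for which programs with data-dependent loops there is one that always does.

Consider Figure 1. The statement `loop e do S` evaluates `e` once and then runs `S` that many times. Given the same sequence of Boolean commands, the two programs print the same values. The reason is the invariant $o=2^x$, which is not polynomial. Each output also feeds into a later loop count, so $m$ rounds can produce an exponential tower whose height grows with $m$.

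```
A: x ← 0                             B: o ← 1
   repeat                               repeat
     o ← 1; loop x do o ← 2o              print(o)
     print(o)                             if cmd then loop o do o ← 2o
     if cmd then x ← x + o                       else o ← 2o
            else x ← x + 1
```
**Fig. 1.** Two programs with the same outputs.

### 1.1 Verification Without Predicates

Polynomial equations can be checked completely on programs with polynomial assignments and disequality guards [25,1]. Hilbert's basis theorem guarantees that a finite inductive invariant exists. A counting loop falls outside this theory, because it exits on an equality test. Complete methods for nested loops therefore forget the count [27,13]. This loses properties like that of Figure 1, which depend on how often each loop runs.

We keep the count and replace the loop by its closed form. This creates two obstacles. Exponential polynomials do not form a Noetherian ring, so it is unclear whether finite invariants exist. And implications between equations over the integers are undecidable [23], so it is unclear how to check an invariant.

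One theorem removes both obstacles. Fix multiplicatively independent algebraic bases, and evaluate exponentials only at rational exponents. Then every set of rational points satisfies a strongest positive Boolean combination of exponential equations. Every other such formula that holds on the set follows from it by ring laws, the law $\gamma^{a+b}=\gamma^a\gamma^b$, and evaluation of constants.

### 1.2 Contributions and Structure

After an overview (Section 2) and preliminaries (Section 3), we define counting programs and an equational fragment of the logic OHyperLTL of [4] (Section 4). Throughout, loop counts and witness values must be natural numbers, and universally quantified programs must not deadlock.

*Contributions.*

- We prove the basis theorem just described (Section 5).
- Suppose that the eigenvalues of the loops are nonzero and generate a torsion-free group. We decide equational $k$-safety. We also decide the equational witness game for existential programs with equality guards and boundedly many finite-menu choices per round. Every win has a finite certificate (Section 6).
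- For any fixed finite set of loop matrices, we show that this eigenvalue condition is also necessary for decidability. Replacing the game by the exact $\forall\exists$ semantics, or dropping the menus, leads to undecidability as well (Section 7).

The main text contains proof sketches. Complete proofs are in the appendix.

## 2 Overview: Loops as Exponentials

### 2.1 Exponential Invariants

Write $E(c)$ for $2^c$. In the first branch of Figure 1, the next outputs are $E(x+o_A)$ and $E(o_B)\cdot o_B$. The formula
$$o_A=o_B\ \wedge\ o_A=E(x)$$
is preserved because $E(x+o_A)=E(x)E(o_A)$. The second branch also uses $E(1)=2$. This proof needs no facts about order, growth or integrality. We show that in our class such facts are never needed.

The running example of [4, Fig. 2] is of the same kind when $x\in\mathbb N$. In each round, one program doubles $x$ exactly $2x$ times and the other quadruples it $x$ times. There, a suitable reduction makes linear invariants sufficient. This does not always work. Consider the loops

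$$\textbf{while } i>0:\ (a,i)\leftarrow(a+x,\,i-1)\qquad\qquad \textbf{while } j>0:\ (b,j)\leftarrow(b+y,\,j-1).$$

Started with $a=b=0$, $i=y$ and $j=x$, they end with $a=b$. No reduction proves this with linear invariants.

**Proposition 1.** *No Presburger-definable set $I\subseteq\mathbb N^6$ of tuples $(x,y,a,i,b,j)$ has all of the following properties.*

1. *It contains $(x,y,0,y,0,x)$ for all $x,y$.*
2. *From every tuple in $I$ with $(i,j)\ne(0,0)$, one iteration of the first loop, of the second, or of both leads to a tuple in $I$.*
3. *Every tuple in $I$ with $i=j=0$ has $a=b$.*

So even an exhaustive search through linear predicates and reductions would miss properties that our procedure decides.

### 2.2 Witness Strategies

A witness strategy knows most if the universal copies first run to their next observation. Beutner and Finkbeiner point out that this sequential reduction may have no proof in a given abstraction [4, Sect. 6.1]. In their refinement example [4, Fig. 3], the witness has to wait for the universal copy to fix $x$, but the subsequent loops must run in lock-step to keep the invariants linear.

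In our class this conflict does not arise. Whenever the sequential game is won, it has a finite certificate. In their example, fix the choice inside the existential loop to $0$ and let the witness copy $x$. Both loops then become $a\leftarrow a+x^2$, and equality of the two copies of $a$ is an invariant.

## 3 Preliminaries

We write $\mathbb A\subseteq\mathbb C$ for the field of algebraic numbers, in which one can compute exactly. Polynomials have rational coefficients unless stated otherwise.

*Unit equations.* An abelian group has *finite rank* if it has a finitely generated subgroup with torsion quotient. Let $\Lambda\le(\mathbb C^\times)^m$ have finite rank and let $c_1,\dots,c_m\in\mathbb C^\times$. Then
$$c_1y_1+\dots+c_my_m=1$$
has only finitely many solutions $y\in\Lambda$ in which no nonempty subsum on the left vanishes [9, Thm. 1.1].

*Multiplicative relations.* Given $\alpha_1,\dots,\alpha_s\in\mathbb A^\times$, one can compute the lattice of all $m\in\mathbb Z^s$ with $\prod\alpha_i^{m_i}=1$ [22]. Using the Smith normal form, one can therefore decide whether the $\alpha_i$ generate a torsion-free group, and if so compute free generators.

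*Semilinear sets.* A Presburger-definable subset of $\mathbb N^m$ is effectively a finite union of *linear sets* $b+\mathbb Np_1+\dots+\mathbb Np_s$ [11].

*Safety.* A finite word is a *bad prefix* of an LTL formula if none of its extensions satisfies the formula. A formula is *safe* if every violating word has a bad prefix. A deterministic finite automaton for the bad prefixes is computable [17].

## 4 Counting Programs and Equational Hyperproperties

*Programs.* A program has finitely many rational variables $X$ and read-only natural inputs $U$. *Blocks* are given by
$$\begin{aligned}S::={}&X\leftarrow P\mid x\leftarrow\star\mid \textbf{assume } p\neq0\mid\textbf{assume } p=0\mid S;S\mid S\ \textbf{or}\ S\mid S^*\\ &\mid\ \textbf{loop } e\textbf{ do } X\leftarrow P\ \mid\ \textbf{loop } e\textbf{ do }(X\leftarrow P\ \textbf{or}\ S).\end{aligned}$$
Here $p$, $e$ and the components of $P$ are polynomials over $X\cup U$. The symbol $\star$ chooses a natural number, **or** is nondeterministic choice, and $S^*$ repeats $S$ any finite number of times. A loop evaluates its *count* $e$ once and performs exactly that many iterations. We call $P$ its *main body*. In the second form of loop, each iteration may run $S$ instead, and $S$ may contain further loops.

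A *counting program* is a finite graph of locations, with an initial location $\ell_0$, whose edges are labelled by blocks. A state is a triple $(\ell,x,u)$. The initial states are $(\ell_0,0,u)$ with $u\in\mathbb N^U$. A step runs the block of an outgoing edge to completion and then reads fresh inputs. A *trace* is an infinite sequence of states that starts in an initial state and follows steps. In the terms of [4], the locations are the observation points, and traces are already projected to them.

A program is *universal* if it does not use $\textbf{assume } p=0$. It is *existential* if it uses neither $\textbf{assume } p\ne0$, nor $S^*$, nor the second form of loop. A program can be both.

*Specifications.* Let $\mathcal T_1,\dots,\mathcal T_l$ be universal programs and $\mathcal T_{l+1},\dots,\mathcal T_k$ existential programs. An *equational hyperproperty* is a formula
$$\varphi=\forall\pi_1\dots\forall\pi_l.\ \exists\pi_{l+1}\dots\exists\pi_k.\ \psi,$$
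where $\pi_i$ ranges over the traces of $\mathcal T_i$. The body $\psi$ is an LTL formula that is safe when its atoms are read as independent propositions. There are three kinds of atoms:

1. location tests $pc_i=\ell$;
2. Presburger formulas over the inputs of $\pi_1,\dots,\pi_l$;
3. polynomial equations over the variables and inputs of all copies.

Atoms of the third kind may occur only under an even number of negations.

For a low input $u$, a high input $h$ and an output $o$, non-interference can be written as $\forall\pi_1\forall\pi_2.\ (o_1=o_2)\,\mathbf W\,(u_1\neq u_2)$. Generalized non-interference is
$$\forall\pi_1\forall\pi_2\exists\pi_3.\ \mathbf G(o_1=o_3\wedge u_1=u_3\wedge h_2=h_3).$$
For Figure 1, we record the last command in the location and use $(o_1=o_2)\,\mathbf W\,(pc_1\ne pc_2)$.

*The witness game.* Each $\star$ and each input of an existential copy comes with a finite *menu* of polynomials over the variables and inputs of all copies. An *instance* consists of the programs, the formula and the menus.

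In round $0$, the refuter chooses initial states for the universal copies, and then the verifier does so for the existential copies. In each later round, the refuter makes one step in every universal copy, and then the verifier makes one step in every existential copy. The verifier resolves each $\star$ and each input by the current value of an entry of its menu, where inputs not yet read are $0$. The verifier wins if it can always move and the resulting traces satisfy $\psi$. Strategies may depend arbitrarily on the history.

This is the concrete game of [6,4] under the sequential reduction, restricted to the menus. If the existential programs have no inputs and no $\star$, no menus are needed.

*Well-formedness.* An instance is *well-formed* if:

- **(W1)** every loop count evaluated in a complete or partial execution of a block from a reachable state is a natural number;
- **(W2)** every reachable state of a universal program has a successor;
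- **(W3)** every menu value offered in a play is a natural number.

These conditions are promises, and our algorithm does not check them. They hold if all coefficients in programs and menus are natural numbers, and the universal programs have no guards and an edge out of every location.

In a well-formed instance, a winning strategy produces witness traces, so $\varphi$ holds. If $l=k$, the verifier has no choices and wins exactly when $\varphi$ holds.

*The eigenvalue condition.* View a main body $P$ as a map on $\mathbb Q^{X\cup U}$ that fixes $U$. It is *linearizable* if the polynomials $x\circ P^i$, for $x\in X\cup U$ and $i\ge0$, span a finite-dimensional space. Its *eigenvalues* are those of the linear map $h\mapsto h\circ P$ on that space. An affine map is linearizable, and its eigenvalues are those of its matrix and possibly $1$. Solvable maps such as $(c,a)\leftarrow(c+a^2,a+1)$ are linearizable too [27,26].

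An instance is *torsion-free* if all main bodies are linearizable, their eigenvalues are nonzero, and the group $\Gamma$ generated by all these eigenvalues together contains no root of unity except $1$.

This holds whenever all eigenvalues are positive reals. It also holds for the eigenvalues $2\pm\mathrm i$. It fails for a Fibonacci step, whose eigenvalues have product $-1$, but holds for a body that performs two such steps.

## 5 A Basis Theorem for Exponential Equations

Fix multiplicatively independent $\gamma_1,\dots,\gamma_r\in\mathbb A^\times$, with principal logarithms $\lambda_1,\dots,\lambda_r$. For $q\in\mathbb Q$, the number $\exp(q\lambda_j)$ is algebraic and computable.

*Terms and truth.* *Terms* are built from variables $x_1,\dots,x_n$, constants from $\mathbb A$, addition, multiplication, and unary symbols $E_1,\dots,E_r$. We evaluate terms at points of $\mathbb Q^n$ by setting $E_j(q)=\exp(q\lambda_j)$ for rational $q$. A term is *undefined* at a point if some $E_j$ in it receives an irrational argument.

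An equation is *true* at a point if both sides are defined and equal. *Positive formulas* are built from equations, $\top$ and $\bot$ by $\wedge$ and $\vee$, and their truth is defined accordingly.

*Proofs.* The first-order theory $\mathsf E$ consists of the axioms of integral domains, the addition and multiplication tables of $\mathbb A$, and
$$\forall a,b.\ E_j(a+b)=E_j(a)E_j(b),\qquad\qquad E_j(q)=\exp(q\lambda_j)\quad(q\in\mathbb Q).$$
Its consequences are recursively enumerable. One model is $\mathbb C$ with the total functions $z\mapsto\exp(z\lambda_j)$. Whenever a term is defined at a rational point, it has the same value in this model.

**Theorem 1.** *For every $O\subseteq\mathbb Q^n$ there is a positive formula $\Phi$, true on $O$, such that $\mathsf E\vdash\Phi\to\Psi$ for every positive formula $\Psi$ that is true on $O$.*

The set $O$ is arbitrary, and there is no bound on the nesting depth in $\Psi$.

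*Proof sketch.* By compactness, it suffices to treat the equations that hold almost everywhere for an ultrafilter on $O$. The unit equation theorem shows that exponentials whose exponents have non-constant differences are linearly independent. So the exponentials generate a group algebra. The ring of all terms is generated over this algebra by just the $n$ variables, and its ideal of relations turns out to be finitely generated. To use these relations formally, we need the linear relations among the exponents. Those are equations of smaller depth, so we derive them by induction. ∎

Independence of the bases matters. With $-1$ and $2$ as bases, the equation $(-1)^{2^{x^2}}=1$ says $x\neq0$ for integer $x$. Positive formulas could then express both outcomes of a zero test.

## 6 Solving the Witness Game

### 6.1 Exponential Games

An *exponential game* has finitely many nodes, each owned by the verifier or the refuter, and an initial configuration $(v_0,a_0)$ with $a_0\in\mathbb Q^n$. It has finitely many edges $(v,g,f,v')$, where $g$ is a polynomial and $f$ is an $n$-tuple of terms.

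At a configuration $(v,a)$, such an edge is *enabled* if $v$ belongs to the verifier and $g(a)=0$, or if $v$ belongs to the refuter and $g(a)\ne0$. The owner of $v$ picks an enabled edge, and play continues at $(v',f(a))$. We require that $f(a)$ is defined and rational whenever the edge is enabled at a reachable configuration. A player who cannot move loses. The verifier wins all infinite plays.

A *certificate* assigns a positive formula $\Phi_v$ to each node such that $\mathsf E$ proves
$$\begin{aligned}
&\Phi_{v_0}[a_0],&&&&\textbf{(C0)}\\
&\Phi_v\to\textstyle\bigwedge_{(v,g,f,v')}\big(g=0\vee\Phi_{v'}[f]\big)&&\text{for each refuter node }v,&&\textbf{(C1)}\\
&\Phi_v\to\textstyle\bigvee_{(v,g,f,v')}\big(g=0\wedge\Phi_{v'}[f]\big)&&\text{for each verifier node }v.&&\textbf{(C2)}
\end{aligned}$$
Brackets denote substitution for $x_1,\dots,x_n$.

**Theorem 2.** *The verifier wins an exponential game if and only if the game has a certificate. The winner is decidable, uniformly in the game and in $\gamma_1,\dots,\gamma_r$.*

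*Proof sketch.* A certificate describes an invariant that the verifier can maintain. Conversely, apply Theorem 1 to the reachable winning configurations at each node. To find the winner, search in parallel for a certificate and for a win of the refuter in boundedly many moves. ∎

The theory $\mathsf E$ is universal. By Herbrand's theorem, each of (C0)–(C2) therefore needs only finitely many instances of the laws for the $E_j$. Given those instances, it is a quantifier-free query over algebraically closed fields with uninterpreted functions.

### 6.2 From Hyperproperties to Exponential Games

**Theorem 3.** *For well-formed torsion-free instances, it is decidable whether the verifier wins the witness game. In particular, for such instances with $l=k$, it is decidable whether the programs satisfy the equational hyperproperty $\varphi$.*

*Proof sketch.* Let the $\gamma_j$ be free generators of $\Gamma$. The $c$-th iterate of a main body is then a tuple of terms. We compile the instance into an exponential game with the same winner. At each observation, the verifier claims a set of equations, and a guard checks the claim.

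The exit test $c=0$ of a nondeterministic loop is not available to the refuter. We replace it by an unguarded edge that runs the main body for all $c$ remaining iterations. This yields the same set of executions. ∎

The following special case can be stated without hyperproperties.

**Corollary 1.** *Let $f_1,\dots,f_m:\mathbb N^n\to\mathbb N^n$ and $g,h:\mathbb N^n\to\mathbb N$ be given by expressions built from variables, natural constants, $+$, $\cdot$, and exponentiation with constant positive integer bases. Given $a\in\mathbb N^n$, it is decidable whether $g=h$ at every point reachable from $a$ by applying the $f_i$.*

*Proof.* The block $z\leftarrow1;\ \textbf{loop } e\textbf{ do } z\leftarrow bz$ computes $b^e$ and has positive eigenvalues. Hence a well-formed torsion-free program can load $a$, repeatedly apply some $f_i$, and store $g$ and $h$ in variables $y,y'$ at the end of each step. Apply Theorem 3 to $\forall\pi.\ \mathbf G(y=y')$. ∎

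*Complexity.* The proof gives no upper bound on the running time. The problem contains zeroness of polynomial automata, so it is not primitive recursive [1].

## 7 Limits of Decidability

Let $\mathcal M$ be a finite set of square rational matrices. An *$\mathcal M$-program* is a universal program in which every loop has the form $\textbf{loop } e\textbf{ do } \vec x\leftarrow A\vec x$, with $A\in\mathcal M$ and $\vec x$ a tuple of distinct variables.

**Theorem 4.** *If the eigenvalues of the matrices in $\mathcal M$ are nonzero and generate a torsion-free group, then equational $k$-safety is decidable for well-formed $\mathcal M$-programs. Otherwise, already $\forall\pi.\ \mathbf G(pc\neq\mathit{halt})$ is undecidable for them.*

*Proof sketch.* For singular $A$, the guard $\det A^y\neq0$ tests $y=0$. A root of unity gives a discriminant that distinguishes residues of $y$. Such guards can read stacks stored in numbers. ∎

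The treatment of existential quantifiers cannot simply be relaxed either.

**Theorem 5.** *For well-formed instances without counting loops, both of the following are undecidable:*

1. *whether an equational $\forall\exists$ hyperproperty holds, even if the programs have no inputs and no $\star$;*
2. *whether the verifier wins the witness game when it may resolve $\star$ by any natural number.*

*Proof sketch.* For the first claim, a witness trace that knows the future can expose any error in a claimed run of a counter machine. The second is Hilbert's tenth problem. ∎

## 8 Related Work

*Hyperproperties of software.* Witness strategies were introduced for finite-state systems in [6], where prophecies make them complete [3]. Reductions for $k$-safety are studied in [29,10], and [4] combines the two ideas. Constraint-based methods infer alignments and invariants together [31,15]. The Horn encoding of [15] is complete for the game under bounded branching, but solving the clauses is undecidable in general. These methods support arbitrary guards and inequalities between computed values. Ours does not, but it always terminates on its class.

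*Algebraic invariants.* The closest decidability results are those of Müller-Olm and Seidl [25] for polynomial programs with disequality guards, and of Benedikt et al. [1] for polynomial automata. Theorem 3 extends their decidability results by counting loops and by a second player. The parallel search for invariants and counterexamples follows [28]. Strongest polynomial invariants are computable for affine programs [12] and for nested solvable loops whose counts are ignored [27,13]. Kincaid et al. [16] reason about exponential closed forms soundly but incompletely. We know of no earlier complete procedure in which exponential closed forms feed back into loop counts without bound.

*Exponential algebra.* Identities between exponential terms have a classical theory [20,7], and there are recent algorithms for bounded nesting depth [19]. These results concern equations that hold everywhere, whereas invariants hold only on a reachable set. Zero sets of real exponential terms satisfy a descending chain condition [30]. This suggests finite invariants for positive real bases. Checking them through the real exponential field, however, would rely on a decision procedure that assumes Schanuel's conjecture [21]; see also [2]. Theorem 1 is unconditional and allows complex bases. Its number-theoretic input is the unit equation theorem [18,9]. Our way of deriving independence from that theorem is close to the use of the Mann property in [8].

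## 9 Conclusion

For well-formed torsion-free counting programs, equational $k$-safety and the finite-menu witness game can be decided without predicates or alignments from the user. For fixed loop matrices, the eigenvalue condition is exactly the boundary of decidability. We have not implemented the procedure, and a directed search for certificates would be needed to make it practical. We also leave open a complexity bound and the case of variable bases, as in $\textbf{loop } y\textbf{ do } z\leftarrow xz$.

## References

1. Benedikt, M., Duff, T., Sharad, A., Worrell, J.: Polynomial automata: zeroness and applications. LICS (2017)
2. Berarducci, A., Gallinaro, F.: On the elementary theory of the real exponential field. arXiv:2603.08365 (2026)
3. Beutner, R., Finkbeiner, B.: Prophecy variables for hyperproperty verification. CSF (2022)
4. Beutner, R., Finkbeiner, B.: Software verification of hyperproperties beyond $k$-safety. CAV (2022). arXiv:2206.03381
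5. Clarkson, M.R., Schneider, F.B.: Hyperproperties. J. Comput. Secur. 18 (2010)
6. Coenen, N., Finkbeiner, B., Sánchez, C., Tentrup, L.: Verifying hyperliveness. CAV (2019)
7. van den Dries, L.: Exponential rings, exponential polynomials and exponential functions. Pacific J. Math. 113 (1984)
8. van den Dries, L., Günaydın, A.: The fields of real and complex numbers with a small multiplicative group. Proc. London Math. Soc. 93 (2006)
9. Evertse, J.-H., Schlickewei, H.P., Schmidt, W.M.: Linear equations in variables which lie in a multiplicative group. Ann. of Math. 155 (2002)
10. Farzan, A., Vandikas, A.: Automated hypersafety verification. CAV (2019)
11. Ginsburg, S., Spanier, E.H.: Semigroups, Presburger formulas, and languages. Pacific J. Math. 16 (1966)
12. Hrushovski, E., Ouaknine, J., Pouly, A., Worrell, J.: Polynomial invariants for affine programs. LICS (2018)
13. Humenberger, A., Jaroschek, M., Kovács, L.: Invariant generation for multi-path loops with polynomial assignments. VMCAI (2018)
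14. Ibarra, O.H.: Reversal-bounded multicounter machines and their decision problems. J. ACM 25 (1978)
15. Itzhaky, S., Shoham, S., Vizel, Y.: Hyperproperty verification as CHC satisfiability. ESOP (2024). arXiv:2304.12588
16. Kincaid, Z., Cyphert, J., Breck, J., Reps, T.: Non-linear reasoning for invariant synthesis. POPL (2018)
17. Kupferman, O., Vardi, M.Y.: Model checking of safety properties. Formal Methods Syst. Des. 19 (2001)
18. Laurent, M.: Équations diophantiennes exponentielles. Invent. Math. 78 (1984)
19. Li, J., Wu, M.: Identity testing for circuits with exponentiation gates. arXiv:2506.04529 (2025)
20. Macintyre, A.: The laws of exponentiation. In: Model Theory and Arithmetic, LNM 890 (1981)
21. Macintyre, A., Wilkie, A.J.: On the decidability of the real exponential field. In: Kreiseliana (1996)
22. Masser, D.W.: Linear relations on algebraic groups. In: New Advances in Transcendence Theory (1988)
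23. Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)
24. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
25. Müller-Olm, M., Seidl, H.: Computing polynomial program invariants. Inf. Process. Lett. 91 (2004)
26. de Oliveira, S., Bensalem, S., Prevosto, V.: Polynomial invariants by linear algebra. ATVA (2016)
27. Rodríguez-Carbonell, E., Kapur, D.: Generating all polynomial invariants in simple loops. J. Symb. Comput. 42 (2007)
28. Seidl, H., Maneth, S., Kemper, G.: Equivalence of deterministic top-down tree-to-string transducers is decidable. J. ACM 65 (2018)
29. Shemer, R., Gurfinkel, A., Shoham, S., Vizel, Y.: Property directed self composition. CAV (2019)
30. Tougeron, J.-C.: Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. Ann. Inst. Fourier 41 (1991)
31. Unno, H., Terauchi, T., Koskinen, E.: Constraint-based relational verification. CAV (2021)

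## A Proofs for Section 2

*Proof of Proposition 1.* Suppose that $I$ exists. Both loops preserve $a+ix-b-jy$. By property 2, every tuple of $I$ leads within $I$ to one with $i=j=0$. By property 3, the polynomial therefore vanishes on $I$.

Write $I$ as a finite union of linear sets. A polynomial that vanishes on a linear set vanishes on its affine hull. So the quadratic part $ix-jy$ vanishes on the direction space of each hull. This form is nondegenerate in the four variables $x,y,i,j$. Hence the projection of each direction space to these variables has dimension at most $2$. It follows that the projection of $I$ to $(x,y,i)$ lies in finitely many planes.

By properties 1 and 2, this projection contains every $(x,y,i)\in\mathbb N^3$ with $i\le y$. Finitely many planes cannot cover that set. ∎

## B Proofs for Section 5

For an abelian group $G$, we write $\mathbb A[G]$ for its group algebra, with basis $(z^g)_{g\in G}$ and $z^gz^h=z^{g+h}$. We abbreviate $x_1,\dots,x_n$ by $x$.

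**Lemma 1.** *Let $\mathfrak p$ be a prime ideal of $\mathbb A[G][x]$ with $\mathfrak p\cap\mathbb A[G]=0$. There are a finitely generated subgroup $G_0\le G$ and a finite set $B\subseteq\mathbb A[G_0][x]$ such that, for every subgroup $H$ with $G_0\le H\le G$, the set $B$ generates the ideal $\mathfrak p\cap\mathbb A[H][x]$ of $\mathbb A[H][x]$.*

*Proof.* The ring $\mathbb A[G]$ embeds into the quotient by $\mathfrak p$, so it is a domain. Let $K$ be its fraction field. By Hilbert's basis theorem, $\mathfrak pK[x]$ is generated by finitely many elements of $\mathfrak p$. They lie in $\mathbb A[G_0][x]$ for some finitely generated $G_0$. This ring is Noetherian, so $\mathfrak p_0=\mathfrak p\cap\mathbb A[G_0][x]$ has a finite generating set $B$.

Let $K_0\subseteq K$ be the fraction field of $\mathbb A[G_0]$, and put $J=\mathfrak p_0K_0[x]$. Then $JK[x]=\mathfrak pK[x]$.

Take $p\in\mathfrak p\cap\mathbb A[H][x]$. Write $p=\sum_i z^{g_i}p_i$, where the $g_i\in H$ lie in distinct cosets of $G_0$ and $p_i\in\mathbb A[G_0][x]$. The $z^{g_i}$ are linearly independent over $\mathbb A[G_0]$, and hence over $K_0$. So there are $K_0$-linear maps $\rho_i:K\to K_0$ with $\rho_i(z^{g_i})=1$ and $\rho_i(z^{g_j})=0$ for $j\ne i$.

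Applied to coefficients, $\rho_i$ gives a $K_0[x]$-linear map $K[x]\to K_0[x]$, which sends $JK[x]$ into $J$. Thus $p_i=\rho_i(p)\in J$. Clearing denominators gives $dp_i\in\mathfrak p_0$ for some nonzero $d\in\mathbb A[G_0]$. Since $\mathfrak p$ is prime and $d\notin\mathfrak p$, we get $p_i\in\mathfrak p_0$. So $p$ lies in the ideal generated by $B$ in $\mathbb A[H][x]$. ∎

**Lemma 2.** *Let $\mathcal U$ be an ultrafilter on $O\subseteq\mathbb Q^n$, and let "a.e." mean "on a set in $\mathcal U$". There is a finite conjunction $F$ of equations, true a.e., such that $\mathsf E\vdash F\to t=0$ whenever $t=0$ is true a.e.*

*Proof.* The ultrapower ${}^*\mathbb A=\mathbb A^O/\mathcal U$ is a field containing $\mathbb A$. A term $t$ that is defined a.e. has a class $[t]\in{}^*\mathbb A$. Call a term an *exponent* if it is defined and rational a.e. The classes of exponents form a $\mathbb Q$-vector space $L\supseteq\mathbb Q$. Choose a complement, $L=\mathbb Q\oplus L'$, and put $G=(L')^r$.

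Define an $\mathbb A$-algebra homomorphism $\mathrm{ev}:\mathbb A[G][x]\to{}^*\mathbb A$ by
$$x_i\mapsto[x_i],\qquad z^{([s_1],\dots,[s_r])}\mapsto[E_1(s_1)\cdots E_r(s_r)].$$
Its kernel $\mathfrak p$ is prime.

**Step 1: $\mathfrak p\cap\mathbb A[G]=0$.** For $q\in\mathbb Q^r$, put $\varepsilon(q)=\exp(\sum_jq_j\lambda_j)$. The homomorphism $\varepsilon$ is injective. Indeed, if $\varepsilon(q)=1$ and $N\geq 1$ is a common denominator, then $\prod_j\gamma_j^{Nq_j}=1$, so $q=0$. The image of $\varepsilon$ has finite rank.

Suppose that $\sum_{i=1}^mc_iz^{g_i}\in\mathfrak p$, with distinct $g_i$, nonzero $c_i\in\mathbb A$, and $m\ge1$ minimal. Each $\mathrm{ev}(z^g)$ is nonzero, so $m\ge2$. Represent the $g_i$ by functions to $\mathbb Q^r$. For almost every $a$, we have $\sum_i c_i\varepsilon(g_i(a))=0$. By minimality, each of the finitely many proper nonempty subsums is nonzero a.e. So for almost every $a$, the numbers $y_i=\varepsilon(g_i(a)-g_m(a))$ solve
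$$\sum_{i<m}(-c_i/c_m)\,y_i=1$$
with no vanishing subsum.

By the unit equation theorem, there are finitely many such solutions. Hence $y_1$ is a.e. constant. By injectivity of $\varepsilon$, so is $g_1-g_m$. Then $g_1-g_m\in\mathbb Q^r\cap(L')^r=\{0\}$, a contradiction.

Lemma 1 now provides $G_0$ and $B$.

**Step 2: translating terms.** Let $\Sigma$ be a finite set of exponents. A term is *over* $\Sigma$ if the argument of every occurrence of an $E_j$ in it belongs to $\Sigma$. Such a term is defined a.e. We call $\Sigma$ *closed* if all its members are over $\Sigma$.

Let $L_\Sigma$ be the $\mathbb Q$-span of $1$ and the classes of the members of $\Sigma$, and put $H_\Sigma=(L_\Sigma\cap L')^r$. For $s\in\Sigma$, write $[s]=q_s+w_s$ with $q_s\in\mathbb Q$ and $w_s\in L'$. Note that $w_s\in L_\Sigma$.

For a term $t$ over $\Sigma$, define $\tilde t\in\mathbb A[H_\Sigma][x]$ by replacing each outermost subterm $E_j(s)$ by
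$$\exp(q_s\lambda_j)\,z^{(0,\dots,w_s,\dots,0)},$$
with $w_s$ in position $j$. The element $\tilde t$ does not depend on $\Sigma$, and $\mathrm{ev}(\tilde t)=[t]$.

**Step 3: choosing $F$.** For each $\beta\in B$, choose a term $t_\beta$ with $\tilde t_\beta=\beta$. To do so, replace each $z^g$ in $\beta$ by $E_1(s_1)\cdots E_r(s_r)$, where the $s_j$ are exponents representing the coordinates of $g$.

Collect these exponents, together with representatives of the coordinates of finitely many generators of $G_0$. Add the arguments of all $E_j$ occurring in them. This gives a finite closed set $\Sigma_0$ of exponents. Every $t_\beta$ is over $\Sigma_0$, and $G_0\le H_{\Sigma_0}$.

A *linear relation on* $\Sigma$ is an equation $c+\sum_{s\in\Sigma}c_ss=0$ with rational coefficients that is true a.e. The coefficient vectors of these relations form a finite-dimensional space. Let $F$ consist of the equations $t_\beta=0$ for $\beta\in B$ and a basis of the linear relations on $\Sigma_0$. Then $F$ is true a.e.

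**Step 4: deriving all equations.** Let $R$ be a model of $\mathsf E$, and let $b\in R^n$ satisfy $F$. Say that $b$ *respects* $\Sigma$ if it satisfies all linear relations on $\Sigma$. By construction, $b$ respects $\Sigma_0$.

*Claim.* If $b$ respects $\Sigma\supseteq\Sigma_0$, the term $t$ is over $\Sigma$, and $[t]=0$, then $t(b)=0$.

Since $b$ respects $\Sigma$, there is a well-defined $\mathbb Q$-linear map $h:L_\Sigma\to R$ with $h(1)=1$ and $h([s])=s(b)$ for $s\in\Sigma$. By the axioms of $\mathsf E$, the assignments
$$x_i\mapsto b_i,\qquad z^{(w_1,\dots,w_r)}\mapsto\prod_jE_j(h(w_j))$$
define an $\mathbb A$-algebra homomorphism $\eta:\mathbb A[H_\Sigma][x]\to R$. It sends the translation of $E_j(s)$ to
$$E_j(q_s)\,E_j(s(b)-q_s)=E_j(s(b)).$$
So $\eta(\tilde u)=u(b)$ for every term $u$ over $\Sigma$. In particular, $\eta(\beta)=t_\beta(b)=0$ for all $\beta\in B$. The element $\tilde t$ lies in $\mathfrak p\cap\mathbb A[H_\Sigma][x]$, which $B$ generates because $G_0\le H_\Sigma$. Thus $t(b)=\eta(\tilde t)=0$, proving the claim.

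Now suppose that $\Sigma\supseteq\Sigma_0$ is closed and respected, and let $s$ be an exponent over $\Sigma$. Then $\Sigma\cup\{s\}$ is closed. The left side of any linear relation on $\Sigma\cup\{s\}$ is a term over $\Sigma$ with class $0$. By the claim, $b$ respects $\Sigma\cup\{s\}$.

Finally, let $t=0$ be true a.e. The arguments of the $E_j$ in $t$ are exponents. Add them to $\Sigma_0$ one at a time, in order of increasing size. Each is over the set built so far. So $b$ respects the final set, and $t$ is over that set. The claim gives $t(b)=0$. As $R$ and $b$ were arbitrary, $\mathsf E\vdash F\to t=0$. ∎

*Proof of Theorem 1.* If $O=\emptyset$, take $\Phi=\bot$. Otherwise, for each ultrafilter $\mathcal U$ on $O$, take $F_{\mathcal U}$ from Lemma 2. Let $Z_{\mathcal U}\in\mathcal U$ be the subset of $O$ on which it is true.

Finitely many of these sets cover $O$. If not, their complements would have the finite intersection property and would all belong to some ultrafilter $\mathcal V$. Then $\mathcal V$ would contain both $Z_{\mathcal V}$ and its complement. So let $O=Z_{\mathcal U_1}\cup\dots\cup Z_{\mathcal U_m}$, and put $\Phi=\bigvee_iF_{\mathcal U_i}$. This formula is true on $O$.

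Let $\Psi$ be positive and true on $O$. Write it in disjunctive normal form, with all equations of the form $t=0$. For each $i$, one disjunct is true $\mathcal U_i$-almost everywhere. By Lemma 2, $F_{\mathcal U_i}$ provably implies every equation of that disjunct. Hence $\mathsf E\vdash\Phi\to\Psi$. ∎

## C Proofs for Section 6

*Proof of Theorem 2.* Suppose that a certificate exists. Then (C0)–(C2) hold in the model $\mathbb C$. The verifier maintains that the current configuration $(v,a)$ satisfies $\mathbb C\models\Phi_v[a]$. This holds initially by (C0). Every enabled refuter edge preserves it by (C1). At a verifier node, (C2) provides an enabled edge that preserves it. In both cases we use that $f(a)$ is defined and so agrees with its value in $\mathbb C$. The verifier is therefore never stuck, and wins.

Conversely, suppose that the verifier wins. Let $O_v$ be the set of all $a$ such that $(v,a)$ is reachable and winning for the verifier. Take $\Phi_v$ from Theorem 1 for $O_v$.

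Let $a\in O_v$. At a refuter node, every enabled edge leads to a point $f(a)\in O_{v'}$. At a verifier node, some enabled edge does. For such an edge, $f$ is defined at $a$ and $\Phi_{v'}$ is true at $f(a)$, so $\Phi_{v'}[f]$ is true at $a$. The right side of (C1) or (C2), respectively, is thus a positive formula true on $O_v$. By Theorem 1, the implication is provable.

For (C0), note that $\Phi_{v_0}$ is true at $a_0$. By induction on terms, $\mathsf E$ proves that each defined closed term equals its value. So $\mathsf E\vdash\Phi_{v_0}[a_0]$.

It follows that wins of the verifier are semi-decidable, by enumerating formulas and proofs.

For the other outcome, define increasing sets of reachable configurations. Let $D_0=\emptyset$. Let $D_{i+1}$ consist of the verifier configurations all of whose successors lie in $D_i$, and the refuter configurations with a successor in $D_i$. The refuter wins from every $D_i$.

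Outside $D=\bigcup_iD_i$, the refuter cannot move into $D$. The verifier always has a move that avoids $D$, because there are only finitely many successors. So the verifier loses exactly when $(v_0,a_0)\in D_i$ for some $i$. For each $i$, this is decidable by exact computation to depth $i$. Running the two searches in parallel decides the game. ∎

*Proof of Theorem 3.* **Closed forms.** For each main body $P$, compute the span of the $x\circ P^i$ by iterating until it stabilizes, and compute the eigenvalues. Compute free generators $\gamma_1,\dots,\gamma_r$ of $\Gamma$. No eigenvalue is $0$, so the Jordan form gives
$$P^c(x)=\sum_\gamma\gamma^c\,p_\gamma(x,c)\qquad\text{for all }c\in\mathbb N.$$
Here $\gamma$ ranges over the eigenvalues, and the $p_\gamma$ are computable tuples of polynomials over $\mathbb A$. If $\gamma=\prod_j\gamma_j^{m_j}$, then $\gamma^c=\prod_jE_j(m_jc)$. We obtain a tuple of terms $P^{[c]}$. At every rational point with $c\in\mathbb N$, it is defined and equals $P^c(x)$.

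**Construction.** The variables of the exponential game are the variables and inputs of all $k$ copies, and a fresh counter for each loop of the second form in each copy. All start at $0$. A node stores the locations of the copies, a state of the bad-prefix automaton of $\psi$, truth values for the Presburger atoms, and a position in one of the phases below. An unguarded edge has guard $1$ at a refuter node and guard $0$ at a verifier node. A round has four phases. In round $0$, no blocks are executed.

*Phase 1 (refuter).* For each universal copy, the refuter picks an outgoing edge and traverses the flow graph of its block. Assignments, disequality guards, sequencing, choice and $S^*$ have their usual flow graphs. The remaining statements are translated as follows.

- $x\leftarrow\star$ becomes $x\leftarrow0;\ (x\leftarrow x+1)^*$.
- $\textbf{loop } e\textbf{ do } X\leftarrow P$ becomes $X\leftarrow P^{[e]}$.
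- $\textbf{loop } e\textbf{ do }(X\leftarrow P\ \textbf{or}\ S)$ becomes
$$c\leftarrow e;\ \big(\textbf{assume } c\neq0;\ c\leftarrow c-1;\ (X\leftarrow P\ \textbf{or}\ S)\big)^*;\ X\leftarrow P^{[c]},$$
with $S$ translated recursively.

In the last case, let $m\in\mathbb N$ be the count. A complete traversal performs some number $i\le m$ of arbitrary iterations, followed by $m-i$ iterations of $P$. Each such traversal is an execution of the loop. Each execution of the loop arises with $i=m$.

*Phase 2 (refuter).* For every truth assignment to the Presburger atoms, the corresponding set of universal input vectors is a finite union of linear sets. The refuter picks an assignment and one of its linear sets. It sets the inputs to the base vector and adds period vectors as often as it likes.

*Phase 3 (verifier).* For each existential copy, the verifier picks an outgoing edge, traverses its block, and chooses the new inputs. Equality guards become guards of edges. Loops become $X\leftarrow P^{[e]}$. Each $\star$ and each input becomes a finite choice of assignments from its menu. This flow graph is acyclic.

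*Phase 4 (verifier).* The verifier picks a set $C$ of the equation atoms $p=0$, along an edge with guard $\sum_{p\in C}p^2$. As all values are rational, this edge is enabled exactly when all equations in $C$ hold. The automaton reads the letter given by the locations, the stored truth assignment and $C$. The edge is omitted if the word read so far would become a bad prefix.

By (W3), the verifier's choices are legal program steps. So every reachable configuration arises from partial executions of the programs. By (W1), every count is natural. A counter is decremented only when it is nonzero, so it stays natural. Hence all updates along enabled edges are defined and rational, as an exponential game requires.

**Correctness.** The complete traversals of Phases 1 and 2 produce exactly the refuter's moves in the witness game. Those of Phase 3 produce exactly the verifier's moves.

Suppose that the verifier wins the witness game. In the exponential game, it follows its strategy in Phase 3 and claims exactly the true equations in Phase 4. If the refuter gets stuck, or stays in Phase 1 or 2 forever, the verifier wins. By (W2), every finite sequence of completed rounds extends to an infinite play consistent with the strategy. That play satisfies $\psi$, so the word read so far is never a bad prefix. The verifier is therefore never stuck.

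Conversely, suppose that the verifier wins the exponential game. In the witness game, it simulates each move of the refuter by a traversal of Phases 1 and 2, and answers as its strategy does in Phase 3. Phases 3 and 4 are acyclic and the strategy is never stuck, so every round is completed. The word of claimed letters has no bad prefix. Since $\psi$ is safe, this word satisfies $\psi$. The word of true letters differs from it only by making more equation atoms true. These atoms occur positively, so the true word satisfies $\psi$ too.

The two games have the same winner, and Theorem 2 applies. ∎

## D Proofs for Section 7

*Proof of Theorem 4.* The first statement is a case of Theorem 3.

For the second, note that an $\mathcal M$-program can compute $A^y$ in scratch variables, for $A\in\mathcal M$ and $y\in\mathbb N$. It does so by running the loop on each column of the identity matrix. So any polynomial in the entries of these powers can be used in a disequality guard.

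*Case 1: some $A\in\mathcal M$ is singular.* Then $\det A^y\ne0$ holds exactly when $y=0$. Together with the guard $y\neq0$, this implements zero tests. So we can simulate a two-counter machine, with a self-loop at $\mathit{halt}$. The counters stay natural and one branch of each test is enabled, so the program is well-formed. Halting is undecidable [24].

*Case 2: all eigenvalues are nonzero, and their group contains a root of unity $\zeta\ne1$.* Write $\zeta=\alpha/\beta$, where $\alpha$ and $\beta$ are products of eigenvalues. They are eigenvalues of Kronecker products $B_1$ and $B_2$ of matrices from $\mathcal M$, where the empty product is the matrix $(1)$. Let $B=B_1\oplus B_2$. The entries of $B^y$ are polynomials in the entries of the matrices $A^y$.

Let $\mu_1,\dots,\mu_d$ be the distinct eigenvalues of $B$, with multiplicities $m_1,\dots,m_d$. By the Vandermonde formula,
$$\Delta(y):=\det\Big(\operatorname{tr}\,(B^y)^{i+j}\Big)_{0\le i,j<d}=\prod_sm_s\prod_{s<t}(\mu_s^y-\mu_t^y)^2.$$
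The determinant is a rational polynomial in the entries of $B^y$. So $\Delta(y)\neq0$ is available as a guard.

Let $N$ be the least common multiple of the orders of those ratios $\mu_s/\mu_t$, $s\ne t$, that are roots of unity. One of these ratios is $\zeta$, so $N\geq2$. For $y\in\mathbb N$ we have:

- If $y\equiv0\pmod N$, then $\alpha^y=\beta^y$, so $\Delta(y)=0$.
- If $y\equiv\pm1\pmod N$, then $\Delta(y)\neq0$. Otherwise some ratio different from $1$ would have an order dividing both $y$ and $N$.

Store a stack of bits as a number $y$ in base $N$ with digits $0$ and $1$. The top of the stack is the least significant digit. The guard $\Delta(y)\ne0$ holds exactly when the top is $1$. The guard $\Delta(y+N-1)\neq0$ holds exactly when it is $0$. Pushing $\delta$ is $y\leftarrow Ny+\delta$. After the guard for $\delta$, popping is $y\leftarrow(y-\delta)/N$.

Two such stacks simulate a deterministic Turing machine with tape alphabet $\{0,1\}$, started on the all-zero tape. All counts are natural and exactly one guard of each test holds. With a self-loop at $\mathit{halt}$, the program is well-formed. Halting is again undecidable. ∎

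*Proof of Theorem 5.* **Part 1.** We use the standard technique of guessing an error in a claimed computation; compare [14]. Take a deterministic two-counter machine. Each transition increments a counter, decrements a nonzero counter, or asserts that a counter is zero.

The program $\mathcal T_1$ has a start location, one location per transition, and a location $\mathit{halt}$ with a self-loop. Its edges follow the control graph of the machine and ignore the counters.

The program $\mathcal T_2$ has the same graph and variables $c_1,c_2,d_1,d_2$. On leaving an increment of counter $j$, it increments $c_j$ and chooses whether to increment $d_j$. On leaving a decrement, it decrements both. So $d_j\le c_j$ always holds. Let $\mathit{Dec}_j$ and $\mathit{Zero}_j$ be the sets of decrements and zero assertions of counter $j$, and put
$$\mathit{err}=\bigvee_{j=1,2}\big((pc_2\in\mathit{Dec}_j\wedge c_j=0)\vee(pc_2\in\mathit{Zero}_j\wedge d_j=1)\big).$$
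Consider the equational hyperproperty
$$\forall\pi_1\exists\pi_2.\ \mathbf G(pc_1=pc_2)\wedge\big((pc_1\ne\mathit{halt})\ \mathbf W\ \mathit{err}\big).$$

Suppose that the machine halts, and let $\pi_1$ follow its run. On any $\pi_2$ with the same locations, $c_j\ge1$ at decrements and $d_j\le c_j=0$ at zero assertions. So $\mathit{err}$ never holds, and the property fails.

Suppose that the machine does not halt. If $\pi_1$ avoids $\mathit{halt}$, any $\pi_2$ with the same locations is a witness. Otherwise $\pi_1$ contains a first illegal transition, and the $c_j$ are the true counter values up to that point. If this transition decrements a zero counter, $\mathit{err}$ holds. If it asserts zero while $c_j=m\geq1$, then at least $m$ increments of counter $j$ came before. The witness skips $m-1$ of them for $d_j$, so that $d_j=1$ and $\mathit{err}$ holds. Thus the property holds exactly when the machine does not halt.

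**Part 2.** Take one location with a self-loop labelled $x_1\leftarrow\star;\dots;x_n\leftarrow\star$, and the formula $\exists\pi.\ \mathbf X(p=0)$. With unrestricted choices, the verifier wins exactly when $p$ has a zero in $\mathbb N^n$. This is undecidable [23]. ∎
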